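# The Worst-Case Risk of Multi-view Metric Learning with Full Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case excess risk of the multi-view metric learning (MVML) problem of Huusari, Kadri and Capponi, solved exactly with full kernel matrices and uniform view weights. For $v\ge2$ bounded kernels, $n$ examples, unit noise variance and a target in the unit ball of the mean kernel, the optimally tuned risk has order $\min\{v^{1/4}n^{-1/2},n^{-1/3}\}$. A fixed metric attains $n^{-1/2}$. The lower bound holds simultaneously for every convex penalty on the metric that is invariant under rotations within views and permutations of views, and the original Frobenius penalty matches it. Without noise, the risk is $O(1/n)$ for one view but has order $n^{-1/2}$ for two. This second lower bound holds for Gaussian kernels on the real line, and it extends to arbitrary view weights and to nonconvex rotation-invariant penalties. Both rates are cases of one formula that also accounts for the noise level and the decay of the kernel eigenvalues.

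## 1 Introduction

In supervised multi-view learning, each example comes with several descriptions, and one hopes to predict better by combining them. Huusari, Kadri and Capponi [5] combine them through a matrix-valued kernel whose within-view and between-view metrics are learned together with the predictor. We ask how accurate this method can be, and whether another penalty on the metric could improve it.

The guarantee in [5] is a Rademacher bound of order $\sqrt{v/n}$. It assumes that the Gram matrices satisfy $\operatorname{tr}K_l^2=O(n)$, and its authors ask whether this assumption can be relaxed. For a fixed nondegenerate distribution the trace has order $n^2$, so the bound does not directly give a learning rate.

Related methods are better understood. Kernel ridge regression has minimax rates [2], as does multiple kernel learning with RKHS-norm penalties under suitable conditions on the kernels [9]. With one view and the Frobenius penalty, MVML reduces to coefficient-based regularization [8], for which optimal rates are also known [4]. Penalties on kernel coefficients have been used with several kernels in additive models [3]. We show that the optimality known for one kernel fails for two, and that a further loss appears as views are added. To our knowledge, no risk lower bound for MVML has been published.

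Our contributions concern exact solutions with full kernel matrices: 1) we give a noiseless two-view example on which no rotation-invariant penalty and no choice of weights beats $n^{-1/2}$; 2) for uniform weights and convex penalties that also treat the views alike, we show that combining views can be polynomially worse than using any one of them; and 3) we prove a matching upper bound for the Frobenius penalty, without logarithmic factors or an assumption on $\operatorname{tr}K_l^2$. The Nyström variant used in the experiments of [5] penalizes a different matrix. With all landmarks it avoids both lower bounds (Section 3.4).

## 2 Preliminaries

We first recall the optimization problem, then specify the statistical model.

### 2.1 Multi-view metric learning

An input $x=(x^1,\dots,x^v)$ has $v$ views. View $l$ has a kernel $k_l$ with separable RKHS $\mathcal H_l$. Given a sample $(x_i,y_i)_{i=1}^n$, let $K_l$ be the Gram matrix of view $l$ and let $\mathbf k_l(x)=(k_l(x_i^l,x^l))_{i=1}^n$. MVML predicts with
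$$f_g(x)=\sum_{l=1}^v w_l\,\mathbf k_l(x)^\top g_l,\qquad g=(g_1,\dots,g_v)\in\mathbb R^{nv}.$$
The coefficients $g$ and the metric $A\in\mathbb R^{nv\times nv}$ solve
$$\min_{A\succeq0,\ g\in\operatorname{ran}A}\ \Big\|y-\sum_l w_lK_lg_l\Big\|^2+\lambda\langle g,A^\dagger g\rangle+\Omega(A),\qquad\lambda>0.\tag{1}$$
A *solution* is a minimizer with finite value. The weights are $w_l=1/v$, as in the experiments of [5], unless we say otherwise.

The main penalty in [5] is $\Omega(A)=\eta\|A\|_F^2$, over $A\succ0$. We close the cone so that the minimum is attained. The open cone is recovered by setting $\Omega=\infty$ on singular matrices.

**Definition 1** (isotropic and symmetric penalties). A penalty $\Omega$ with values in $[0,\infty]$ is

- *isotropic* if $\Omega(OAO^\top)=\Omega(A)$ for every block-diagonal orthogonal matrix $O$ with $v$ blocks of size $n$;
- *symmetric* if it is isotropic, convex and invariant under permutations of the views.

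Both penalties of [5] are symmetric. So are all Schatten norms, all $\ell_p$ norms of the array $(\|A_{lm}\|_F)_{l,m}$ with $p\ge1$, and the corresponding norm constraints.

### 2.2 Statistical model

The sample is i.i.d. Write $f^*(x)=\mathbb E[y\mid x]$, and let $\mathcal E(f)=\mathbb E_x(f(x)-f^*(x))^2$ be the excess risk. Let $C_l=\mathbb E[k_l(x^l,\cdot)\otimes k_l(x^l,\cdot)]$.

**Definition 2** (problem class). For $s\in(0,1]$ and $\sigma\in[0,1]$, the class $\mathcal P(v,s,\sigma)$ contains all choices of kernels and distribution such that

1. $k_l(x^l,x^l)\le1$ and $\operatorname{tr}C_l^s\le3$ for every $l$;
2. $f^*(x)=\frac1v\sum_lf_l(x^l)$ with $\frac1v\sum_l\|f_l\|_{\mathcal H_l}^2\le1$;
3. $\operatorname{Var}(y\mid x)\le\sigma^2$.

Smaller $s$ means faster eigenvalue decay, and for $s=1$ the trace condition is automatic. Condition 2 says that $f^*$ is in the unit ball of the RKHS of the mean kernel $\bar k=\frac1v\sum_lk_l$. Throughout, we put
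$$\nu=\frac{\sigma^2}n,\qquad \Delta=\min\Big\{\big(v^{1-s/2}\nu\big)^{1/(1+s)},\ \nu^{1/3}\Big\}.$$
The letters $c,c_0,n_0$ denote positive absolute constants, and $c$ may change between occurrences.

## 3 The Risk of Multi-View Metric Learning

We describe the solutions of (1), illustrate what goes wrong with two views, and state the risk bounds. We then discuss the two variants of the method. Proofs are in the appendix.

### 3.1 Structure of the solutions

**Lemma 1.**

(i) *For $t>0$, let $G=\frac1v\sum_lK_l^2$ and $g^t_l=K_l(G+tI)^{-1}y$. Take the Frobenius penalty with $\lambda=t/v$ and $\eta=\lambda\|g^t\|^2/2$, or any $\eta>0$ if $g^t=0$. Then (1) has a solution, and every solution has $g=g^t$.*

(ii) *Let $\Omega$ be isotropic, the weights arbitrary and every $K_l$ singular. Let $(A,g)$ be a solution with $g\ne0$, and let $\theta<1$. Then no $g'$ has the same fitted values as $g$ and satisfies $\|g'_l\|\le\theta\|g_l\|$ for all $l$.*

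(iii) *Let $\Omega$ be symmetric, and let $r=y-\frac1v\sum_lK_lg_l$ be the residual of a solution. If $K_lr\ne0$, then $g_l$ is a nonnegative multiple of $K_lr$. If $\|K_lr\|<\|K_mr\|$, then $\|g_l\|\le\|g_m\|$.*

Eliminating a learned matrix as in (i) is a standard device [1]. Part (iii) is an instance of the alignment property of subgradients of invariant convex functions [6].

### 3.2 Illustration

Take two real views with a Gaussian kernel. Each independently equals $0$ with probability $1/4$ and a nearby point $h$ otherwise. Write $k(0,h)=1-2\epsilon^2$ and
$$\phi_\pm=\tfrac12\big(k(0,\cdot)\pm k(h,\cdot)\big).\tag{2}$$
On $\{0,h\}$, the function $\phi_+$ is constant and $\phi_-$ equals $\pm\epsilon^2$. Let the labels be $a(\phi_-(x^1)-\phi_-(x^2))$ with $a=1/(3\epsilon)$.

Adding $b(\phi_+(x^1)-\phi_+(x^2))$ to this predictor changes no fitted value. An RKHS-norm penalty selects $b=0$, because $\phi_+\perp\phi_-$. The squared coefficient norm, on a sample with exactly the population frequencies, is proportional to $3(a+b)^2+(a-b)^2$. It selects $b=-a/2$.

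For $\epsilon=0.1$ the labels have size at most $1/15$, yet as $t\to0$ MVML gives the two views opposite offsets of size $1.65$. If one view of a test point is an outlier, its offset vanishes and the other remains. Rare inputs also drive the lower bounds for constrained least squares in [10]. Here the labels are noiseless, and the error is created by the penalty.

### 3.3 Risk bounds

**Theorem 1** (worst-case rate). *Let $s\in(0,1]$ and $\sigma\in[0,1]$.*

(a) *On every problem in $\mathcal P(v,s,\sigma)$, Frobenius MVML tuned as in Lemma 1(i), with $\sqrt t=(n+1)(n^{-1/2}+\Delta)$, satisfies*
$$\mathbb E\,\mathcal E(f_g)\le16\,(n^{-1/2}+\Delta).$$

(b) *For all $v\ge2$ and $n\ge n_0$, there is a problem in $\mathcal P(v,s,\sigma)$ on which the following holds with probability at least $0.9$. For every symmetric penalty and every $\lambda>0$, every solution of (1) satisfies*
$$\mathcal E(f_g)\ge c\,(n^{-1/2}+\Delta).$$

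One event serves for all penalties in (b). The bound therefore applies even if the penalty is chosen after seeing the sample and the distribution. For comparison, we record what one view or a fixed metric achieves.

**Proposition 1** (baselines). *For a suitable regularization level depending only on $n,v,s,\sigma$:*

(a) *On $\mathcal P(1,s,\sigma)$, Frobenius MVML tuned as in Lemma 1(i) has expected excess risk at most $28\,(1/n+\nu^{1/(1+s)})$.*

(b) *On $\mathcal P(v,s,\sigma)$, the fixed metric $A=\operatorname{blockdiag}(K_1^\dagger,\dots,K_v^\dagger)$ has expected excess risk at most*
$$13\Big(1/n+\min\big\{(v^{1-s}\nu)^{1/(1+s)},\ \nu^{1/2}\big\}\Big).$$

The estimator in (b) is ridge regression with $\bar k$, and its rate is known [2, 7]. For $s=1$ the comparison is as follows.

| Method | $\sigma=0$ | $\sigma=1$ |
|---|---|---|
| Fixed metric, any $v$ | $O(1/n)$ | $O(n^{-1/2})$ |
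| MVML, one view | $O(1/n)$ | $O(n^{-1/2})$ |
| MVML, $v\ge2$, best symmetric penalty | $\Theta(n^{-1/2})$ | $\Theta(\min\{v^{1/4}n^{-1/2},n^{-1/3}\})$ |

The two terms in Theorem 1(b) come from different examples. The first develops the illustration. It needs neither convexity nor uniform weights, so it also covers learned weights.

**Theorem 2** (two views exclude fast rates). *Let all $v\ge2$ views be real and use a kernel $k(u,u')=\varphi(u-u')$, where $\varphi$ is continuous, $\varphi(0)=1$ and $\varphi\to0$ at infinity. The bounds below hold simultaneously for all solutions of (1), over all isotropic penalties, all $\lambda>0$ and all $w\in\mathbb R^v$.*

(a) *For $n\ge8$ and $\delta\in(0,1)$, there is a noiseless distribution on six points, belonging to $\mathcal P(v,s,0)$ for every $s$, such that with probability at least $1-\delta-4e^{-n/72}$,*
$$\mathcal E(f_g)\ge2^{-15}\sqrt{\delta/n}.$$

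(b) *If $\varphi$ has compact support, there is a single distribution in $\mathcal P(v,1,0)$ such that, almost surely, $\mathcal E(f_g)\ge c\,n^{-1/2}(\log n)^{-4}$ for all sufficiently large $n$.*

On both distributions, the fixed metric has expected excess risk at most $13/n$.

In the second example, every view contains the whole signal.

**Theorem 3** (many views amplify noise). *Suppose that $\Delta\ge c_0n^{-1/2}$. There is a problem in $\mathcal P(v,s,\sigma)$, with linear kernels and with $f^*$ in the unit ball of every $\mathcal H_l$, on which the following holds with probability at least $1-5e^{-c\sqrt n}$. For every symmetric penalty and every $\lambda>0$, every solution satisfies*
$$\mathcal E(f_g)\ge2^{-13}\Delta.$$
*The bound persists, with a smaller absolute constant, if predictions are clipped to an interval containing $[-1,1]$.*

For $s=\sigma=1$ and $v\ge n^{2/3}$, MVML on any single view of this problem has risk $O(n^{-1/2})$. On all views together its best risk has order $n^{-1/3}$.

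The cause is the squaring in $G$. A feature of variance $\mu$ that is private to one view has weight $\mu/v$ in the mean kernel, but weight $\mu/\sqrt v$ in $G^{1/2}$. A feature shared by all views has the same weight in both. The Frobenius penalty thus favors private features by a factor $\sqrt v$. The proof uses Lemma 1(iii) to show that no symmetric penalty avoids the resulting loss.

### 3.4 Block-sparsity and Nyström approximation

**Block-sparsity.** The block-sparse penalty of [5] is symmetric, so both lower bounds apply to it. We retain the constraint $A\succeq0$, without which its objective in (1) is unbounded below.

Theorem 2 also covers least squares with the weighted group penalty $\sum_l\tau_l\|g_l\|$, $\tau_l>0$, of the kind used in [3]. This penalty arises from (1) by taking $\Omega(A)=\sum_l\tau_l^2\operatorname{tr}A_{ll}/(4\lambda)$ on block-diagonal matrices and $\Omega=\infty$ elsewhere.

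**Nyström approximation.** The approximate problem in [5] replaces $K_l$ in the loss by a factor $U_l$ with $U_lU_l^\top\approx K_l$, and penalizes a transformed metric. Its authors note that this changes the regularizer.

With all $n$ points as landmarks, $U_l=K_l^{1/2}$. The calculation in Lemma 1(i) then gives ridge regression with $\bar k$, which satisfies Proposition 1(b). So even when the kernel approximation is exact, the two Frobenius formulations can differ polynomially in worst-case risk, in favor of the Nyström one.

## 4 Conclusion

For at least two views, the best worst-case rate of full-matrix MVML over symmetric penalties is $n^{-1/2}+\Delta$, and the Frobenius penalty attains it. The lower bounds concern exact solutions and do not address early stopping. Theorem 2 uses unclipped predictions, and Theorem 3 uses convexity and equal treatment of the views. It remains open how far clipping combined with view selection can close the gap to the fixed metric.

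## A Appendix

### A.1 Proof of Lemma 1

**(i)** For $0\ne g\in\operatorname{ran}A$ we have $\langle g,A^\dagger g\rangle\ge\|g\|^2/\|A\|_F$, with equality when $A$ is a positive multiple of $gg^\top$. Writing $\alpha=\|A\|_F$, problem (1) therefore reduces to minimizing the jointly convex function
$$\Big\|y-\tfrac1v\sum_lK_lg_l\Big\|^2+\frac{\lambda\|g\|^2}\alpha+\eta\alpha^2 .$$
The residual of $g^t$ is $r=t(G+tI)^{-1}y$, so $K_lr=tg_l^t$. If $g^t\neq0$, this makes $(g^t,1)$ stationary for the stated $\lambda$ and $\eta$. Minimizing over $\alpha$ leaves a positive multiple of $\|g\|^{4/3}$, which is strictly convex, so the optimal $g$ is unique. If $g^t=0$, then $r=y$ and $K_ly=0$ for all $l$, and $(A,g)=(0,0)$ is the unique solution.

**(ii)** Suppose that $g'$ exists. By adding a vector of $\ker K_l$ to each $g'_l$, we may assume that $\|g_l'\|=\theta\|g_l\|$ for all $l$. Then $g'=\theta Og$ for a block-diagonal orthogonal $O$. The pair $(OAO^\top,g')$ is feasible and has the same loss and the same value of $\Omega$. The positive term $\lambda\langle g,A^\dagger g\rangle$ is multiplied by $\theta^2$, contradicting optimality.

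**(iii)** The regularizer, including the range constraint, is
$$J(A,g)=\lambda\sup_z\{2\langle z,g\rangle-\langle z,Az\rangle\}+\Omega(A).$$
It is convex. It is also invariant under $(A,g)\mapsto(OAO^\top,Og)$ whenever $O$ is a product of a block permutation and a block-diagonal orthogonal matrix. Along the segment from a solution to its image, $J$ never exceeds its initial value. The initial derivative of the loss is therefore nonnegative, that is,
$$\sum_l\langle K_lr,(Og)_l\rangle\le\sum_l\langle K_lr,g_l\rangle.$$
Optimizing the orthogonal blocks gives $\sum_l\|K_lr\|\,\|g_{\pi(l)}\|\le\sum_l\langle K_lr,g_l\rangle$ for every permutation $\pi$. The identity permutation forces equality in Cauchy–Schwarz in every block, which is the first claim. A transposition then gives $(\|K_lr\|-\|K_mr\|)(\|g_l\|-\|g_m\|)\ge0$. ∎

### A.2 Proof of Theorem 2

**The distribution.** Let $0<\epsilon\le1/2$. Choose $h$ with $\varphi(h)=1-2\epsilon^2$, and $L$ with $|\varphi(L)|,|\varphi(L-h)|\le1/4$. The functions (2) satisfy
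$$\phi_+(0)=\phi_+(h)=1-\epsilon^2,\quad\phi_-(0)=-\phi_-(h)=\epsilon^2,\quad|\phi_\pm(L)|\le\tfrac14,\quad\|\phi_-\|_{\mathcal H}=\epsilon.$$
Let $(T_1,T_2)$ equal each of the *outliers* $(L,0)$ and $(0,L)$ with probability $\epsilon^4$. Otherwise let $T_1,T_2$ be independent, each equal to $0$ with probability $1/4$ and to $h$ with probability $3/4$. Each of these four ordinary points has mass at least $7/128>1/25$.

Odd-numbered views equal $T_1$, and even-numbered views equal $T_2$. Set
$$y=f^*(x)=a\big(\phi_-(T_1)-\phi_-(T_2)\big),\qquad a=\frac1{3\epsilon}.$$
Each parity class contains at least $v/3$ views, so splitting each summand evenly over its class gives $\|f_l\|\le3a\epsilon=1$. Each $C_l$ has rank at most three and norm at most one. The problem is thus in $\mathcal P(v,s,0)$ for every $s$.

Let $n_j$ count the sample points with $T_j=0$. Call the sample *typical* if it contains no outlier and $0<n_j\le n/3$ for $j=1,2$. By Hoeffding's inequality, this has probability at least $1-2n\epsilon^4-4e^{-n/72}$. We claim that on a typical sample every solution satisfies
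$$\mathcal E(f_g)>\gamma^2\epsilon^2,\qquad\gamma=1/120.\tag{3}$$
Taking $\epsilon^4=\delta/(2n)$ then proves (a).

**An accurate predictor has small offsets.** Let $I_1,I_2$ be the sets of odd and even views, and put $d_j=(-1)^{j-1}\sum_{l\in I_j}w_lg_l$. Then $f_g=F_1(T_1)-F_2(T_2)$, where
$$F_j=\sum_id_{ji}\,k(T_{ji},\cdot)=a_j\phi_-+b_j\phi_+$$
for some $a_j,b_j$.

Suppose that (3) fails. The error $e=f_g-f^*$ then has absolute value at most $5\gamma\epsilon$ at the ordinary points, and at most $\gamma/\epsilon$ at the outliers. From $e(0,0)-e(h,0)=2\epsilon^2(a_1-a)$ we get $|a_1-a|\le5\gamma/\epsilon$. Next,
$$e(0,0)-e(L,0)=(a_1-a)\big(\phi_-(0)-\phi_-(L)\big)+b_1\big(\phi_+(0)-\phi_+(L)\big).$$
Here $|\phi_-(0)-\phi_-(L)|\le1/2$ and $\phi_+(0)-\phi_+(L)\ge1/2$. Hence
$$|b_1|\le2\Big(5\gamma\epsilon+\frac\gamma\epsilon+\frac{5\gamma}{2\epsilon}\Big)\le\frac{10\gamma}\epsilon.$$
The same bounds hold for $j=2$. Since $a=40\gamma/\epsilon$, we obtain $a_j>3|b_j|$ for both $j$.

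**Small offsets contradict optimality.** Let $p_j\in\mathbb R^n$ have entries $1/n_j$ where $T_{ji}=0$, and $1/(n-n_j)$ where $T_{ji}=h$. The entries of $d_j$ sum to $(a_j+b_j)/2$ on the first set and to $(b_j-a_j)/2$ on the second. Thus
$$\langle d_j,p_j\rangle=\frac{a_j+b_j}{2n_j}-\frac{a_j-b_j}{2(n-n_j)}\ge\frac{a_j+3b_j}{4n_j}>0.$$
For small $\beta>0$, both vectors $d_j'=d_j-\beta p_j$ are therefore strictly shorter than $d_j$. Replacing $d_j$ by $d_j'$ subtracts $2\beta(\phi_+(T_1)-\phi_+(T_2))$ from the predictor, and this function vanishes on the sample.

To realize this replacement, put $W_j=\sum_{l\in I_j}|w_l|\,\|g_l\|\ge\|d_j\|>0$ and
$$g_l'=(-1)^{j-1}\operatorname{sign}(w_l)\,\frac{\|g_l\|}{W_j}\,d_j',\qquad l\in I_j.$$
Then $g'$ has the same fitted values as $g$, and $\|g_l'\|\le\theta\|g_l\|$ with $\theta=\max_j\|d_j'\|/\|d_j\|<1$. Every $K_l$ has repeated rows and is singular. This contradicts Lemma 1(ii) and proves (3).

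**A single distribution.** Suppose that $\varphi$ has compact support. For each $m\ge2$, take a translated copy of the construction with $\epsilon_m=2^{-m}$. Place the copies so far apart that the kernel vanishes between different copies. Give copy $m$ probability $\pi_m=1/(m(m-1))$, and multiply its target by $1/m$. The targets of different copies are orthogonal in each RKHS, and $\sum_{m\ge2}m^{-2}<1$. The mixture is therefore in $\mathcal P(v,1,0)$.

For $n>16$, let $m=\lceil\log_{16}n\rceil$. An outlier of copy $m$ occurs among the first $16^m$ observations with probability at most $2\pi_m$, which is summable in $m$. By Chernoff's and Hoeffding's inequalities, the ordinary points of copy $m$ among the first $n$ observations violate the count conditions with probability $O(e^{-cn\pi_m})$, which is summable in $n$. By Borel–Cantelli, almost surely the subsample in copy $m$ is typical for all large $n$.

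The proof of (3) is unchanged by rescaling the target, and it applies within this copy. Indeed, predictions on the copy depend only on its own coefficients, and the vectors $p_j$, extended by zero, affect no other copy. Hence
$$\mathcal E(f_g)\ge\pi_m\gamma^2\epsilon_m^2/m^2\ge c\,n^{-1/2}(\log n)^{-4}.\qquad∎$$

### A.3 Proof of Theorem 3

**The distribution.** Put
$$q=\lfloor\min\{v,\nu^{-2/3}\}\rfloor,\qquad\omega=(q^{3/2}\nu)^{1/(1+s)}\le1,\qquad D=\lfloor\omega^{-s}\rfloor,$$
$$M=qD,\qquad\mu=\frac\omega2,\qquad\epsilon^2=\frac{\mu}{512\sqrt q}.$$
The number $\omega/\sqrt q=(q^{1-s/2}\nu)^{1/(1+s)}=q\nu\omega^{-s}$ lies in $[\Delta/2,\Delta]$. Consequently,
$$\epsilon^2\ge2^{-11}\Delta,\qquad512\epsilon^2\le M\nu\le1024\epsilon^2\le\Delta.\tag{4}$$
Since $\Delta^3\le\nu\le1/n$ and $\Delta\ge c_0n^{-1/2}$, we also have $c_0\sqrt n/4\le M\le\Delta^{-2}\le n/c_0^2$.

Divide the views into $q$ groups, each of size at least $v/(2q)$. Let $u,\xi\in\{\pm1\}$ and $z^1,\dots,z^q\in\{\pm1\}^D$ be independent and uniform. For $l$ in group $j$, set
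$$x^l=(\epsilon u,\sqrt\mu\,z^j),\qquad y=\epsilon u+\sigma\xi.$$
With linear kernels, $k_l(x^l,x^l)=\epsilon^2+D\mu\le1$ and $\operatorname{tr}C_l^s=\epsilon^{2s}+D\mu^s\le2$. The target is the first coordinate of any view, so it has norm one in every $\mathcal H_l$.

**The event.** Let $Z=[\mathbf u,Z_1,\dots,Z_q]$ be the $n\times(M+1)$ matrix of sampled input signs, and let $\zeta=\sigma Z^\top\boldsymbol\xi/n$. We use index $0$ for the first coordinate. We require that

1. $\frac12I\preceq Z^\top Z/n\preceq2I$;
2. at least $M/8$ of the last $M$ coordinates of $\zeta$ have absolute value at least $\sqrt\nu/2$;
3. $|\zeta_0|\le\epsilon$.

By [11, Theorem 5.39], the singular values of an $n\times d$ matrix of independent signs lie within $C\sqrt d+\tau$ of $\sqrt n$ with probability at least $1-2e^{-c\tau^2}$, where $C$ is absolute. For $c_0$ large enough, condition 1 therefore fails with probability at most $2e^{-cn}$.

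A linear combination $X$ of independent signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the Paley–Zygmund inequality gives
$$\Pr\big(X^2\ge\tfrac14\mathbb EX^2\big)\ge\tfrac3{16}.\tag{5}$$
The products $Z_{ik}\xi_i$ are independent signs. Hence the coordinates of $\zeta$ are independent, each with variance $\nu$. By (5) and Hoeffding's inequality, condition 2 fails with probability at most $e^{-M/128}$. Condition 3 fails with probability at most $2e^{-\epsilon^2/(2\nu)}\le2e^{-M/2048}$. All three thus hold with the stated probability, and the rest of the proof is deterministic.

**An accurate predictor leaves noise in the residual.** Any solution has the form $f_g=au+\sum_j\langle b_j,z^j\rangle$, where
$$a=\frac{\epsilon^2}v\sum_l\mathbf u^\top g_l,\qquad b_j=\frac\mu v\sum_{l\in\text{group }j}Z_j^\top g_l.$$
Its excess risk is $\|e\|^2$, with $e=(a-\epsilon,b_1,\dots,b_q)$. Suppose that $\|e\|\le\epsilon/2$.

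Let $r$ be the residual, and write $\rho=Z^\top r/n=(\rho_0,\rho_1,\dots,\rho_q)$ in blocks. Since $\rho=\zeta-Z^\top Ze/n$, we have $\|\rho-\zeta\|\le\epsilon$, and in particular $|\rho_0|\le2\epsilon$.

By (4), at most $16\epsilon^2/\nu\le M/16$ coordinates of $\rho-\zeta$ exceed $\sqrt\nu/4$ in absolute value. So at least $M/16$ of the last $M$ coordinates of $\rho$ have absolute value at least $\sqrt\nu/4$. At least $q/32$ groups contain $D/32$ or more of these coordinates, since otherwise their total number would be less than $M/16$. For each such group,
$$\|\rho_j\|^2\ge\frac{D\nu}{512}\ge\frac{\epsilon^2}q,\qquad\text{and hence}\qquad\mu\|\rho_j\|\ge512\epsilon^3.\tag{6}$$

For $l$ in group $j$, we have $K_l=\epsilon^2\mathbf u\mathbf u^\top+\mu Z_jZ_j^\top$. Therefore
$$K_lr=n^{3/2}d_j,\qquad d_j=\frac{\epsilon^2\rho_0\mathbf u}{\sqrt n}+\frac{\mu Z_j\rho_j}{\sqrt n}.$$
The first summand has norm at most $2\epsilon^3$. The second has norm at least $\mu\|\rho_j\|/\sqrt2$. Call group $j$, and each of its views, *large* if $\|d_j\|\ge4\epsilon^3$. By (6), at least $v/64$ views are large.

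**Large views have small coefficients.** In a large group, the distance from $d_j$ to $\operatorname{ran}Z_j$ is at most $\|d_j\|/2$. Condition 1 then gives
$$\|Z_j^\top d_j\|^2\ge\tfrac n2\cdot\tfrac34\|d_j\|^2\ge\tfrac n4\|d_j\|^2.$$
By Lemma 1(iii), all $g_l$ in this group are nonnegative multiples of $d_j$. Hence $\|b_j\|\ge\frac{\mu\sqrt n}{2v}\sum_{l\in\text{group }j}\|g_l\|$. Summing over the large groups and applying Cauchy–Schwarz,
$$\frac{\sqrt n}v\sum_{l\text{ large}}\|g_l\|\le\frac{2\sqrt q\,\|e\|}\mu\le\frac1{512\epsilon}.$$

**The signal cannot be fitted.** By Lemma 1(iii), the coefficient norm of each remaining view is at most that of every large view. Thus $\sum_l\|g_l\|\le64\sum_{l\text{ large}}\|g_l\|$, and
$$|a|\le\frac{\epsilon^2\sqrt n}v\sum_l\|g_l\|\le\frac\epsilon8.$$
This contradicts $|a-\epsilon|\le\epsilon/2$. Therefore $\mathcal E(f_g)>\epsilon^2/4\ge2^{-13}\Delta$.

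Finally, (5) shows that $|f_g-f^*|\ge\epsilon/4$ with probability at least $3/16$ over the test point. Since $|f^*|=\epsilon\le1/2$, clipping to an interval containing $[-1,1]$ preserves this inequality. The clipped predictor has excess risk at least $3\epsilon^2/256$. ∎

### A.4 Proofs of Theorem 1 and Proposition 1

**Theorem 1(b).** If $\Delta\ge c_0n^{-1/2}$, apply Theorem 3. Otherwise apply Theorem 2(a) with $\delta=1/20$, noting that $\mathcal P(v,s,0)\subseteq\mathcal P(v,s,\sigma)$.

**A leave-one-out bound.** The upper bounds use exchangeability, as in [7]. The additional difficulty here is that deleting an example changes the kernel itself.

Draw $N=n+1$ examples. From now on, $K_l$, $G=\frac1v\sum_lK_l^2$ and $\bar K=\frac1v\sum_lK_l$ are computed on all $N$ inputs. Let $\mathbf f=(f^*(x_i))_{i\le N}$. By Definition 2, $\mathbf f=\bar K^{1/2}\vartheta$ for some $\|\vartheta\|\le1$.

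Let $\ell_i$ be the mean squared error, conditional on the inputs, in estimating $f^*(x_i)$ from the other $n$ examples. The expected excess risk equals $\frac1N\mathbb E\sum_i\ell_i$.

Suppose that this estimate is $B_{i,-i}(B_{-i,-i}+zI)^{-1}y_{-i}$, where $B\succeq0$ depends only on the inputs and $z\ne0$ is positive or purely imaginary. With $S=(B+zI)^{-1}$, block inversion shows that the estimate equals $-\sum_{j\ne i}S_{ij}y_j/S_{ii}$. Separating bias and variance gives
$$\ell_i\le\frac{|(S\mathbf f)_i|^2+\sigma^2|z|^{-2}\|(I-zS)\mathbf e_i\|^2}{|S_{ii}|^2},\tag{7}$$
where $\mathbf e_i$ is the $i$th basis vector.

**Two spectral estimates.** Let $t=N^2\kappa^2$ with $\kappa>0$, and let $R=(G+tI)^{-1}$. Since $G-\bar K^2=\frac1v\sum_l(K_l-\bar K)^2\succeq0$,
$$\mathbf f^\top R\mathbf f\le\sup_{u\ge0}\frac u{u^2+t}=\frac1{2\sqrt t}.\tag{8}$$
Since $G\succeq K_l^2/v$ for each $l$,
$$\operatorname{tr}(GR)\le\sum_l\operatorname{tr}\big[K_l^2(K_l^2+vtI)^{-1}\big]\le(vt)^{-s/2}\sum_l\operatorname{tr}K_l^s.$$
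The nonzero eigenvalues of $K_l/N$ are those of the empirical covariance operator $\hat C_l$. For a unit eigenvector $\psi$ of $C_l$, two applications of Jensen's inequality give $\mathbb E\langle\psi,\hat C_l^s\psi\rangle\le\langle\psi,C_l\psi\rangle^s$. Summing over an eigenbasis yields $\mathbb E\operatorname{tr}K_l^s\le3N^s$. Also $\operatorname{tr}G\le N^2$. Thus
$$\mathbb E\operatorname{tr}(GR)\le\min\{3v^{1-s/2}\kappa^{-s},\ \kappa^{-2}\}.\tag{9}$$

**Theorem 1(a).** Take $\kappa=n^{-1/2}+\Delta$, so that $t\ge N$. Define
$$E_i=\frac1v\sum_lK_l\mathbf e_i\mathbf e_i^\top K_l.$$
Then $0\preceq E_i\preceq NI$ and $\sum_iE_i=G$. By Lemma 1(i), the estimate that omits example $i$ has the form used in (7), with $B=G-E_i$ and $z=t$.

Write $S_i=(G-E_i+tI)^{-1}$. As $B_{ii}\le n\le t$, we have $(S_i)_{ii}\ge1/(B_{ii}+t)\ge1/(2t)$. The identity $S_i=R+S_iE_iR$, together with $\|S_i\|\le1/t$ and $E_i^2\preceq tE_i$, gives
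$$(S_i\mathbf f)_i^2\le2(R\mathbf f)_i^2+\frac2t\,\mathbf f^\top RE_iR\mathbf f.$$
The bias terms in (7) therefore sum to at most
$$8t\,\mathbf f^\top R(tI+G)R\mathbf f=8t\,\mathbf f^\top R\mathbf f\le4\sqrt t.$$

For the variance terms, $0\preceq I-tS_i\preceq I-tR\preceq I$ implies
$$\|(I-tS_i)\mathbf e_i\|^2\le(I-tS_i)_{ii}\le(GR)_{ii}.$$
They thus sum to at most $4\sigma^2\operatorname{tr}(GR)$. By (9) and $\kappa\ge\Delta$,
$$\mathbb E\,\mathcal E(f_g)\le4\kappa+4\nu\min\{3v^{1-s/2}\kappa^{-s},\kappa^{-2}\}\le16\kappa.$$

**Proposition 1(a).** Write $K=K_1$. Take $\kappa=1/n+\nu^{1/(1+s)}$ and $\tau=\sqrt t=N\kappa\ge1$. Because $u/(u^2+\tau^2)=\operatorname{Re}(u+\mathrm i\tau)^{-1}$, the one-view estimate is the real part of the estimate in (7) with $B=K$ and $z=\mathrm i\tau$. Taking the real part cannot increase the error. Moreover,
$$\sqrt2\,|S_{ii}|\ge\operatorname{Re}S_{ii}-\operatorname{Im}S_{ii}=\big[(K+\tau I)(K^2+\tau^2I)^{-1}\big]_{ii}\ge\big[(K+\tau I)^{-1}\big]_{ii}\ge\frac1{2\tau}.$$
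Since $S^*S=R$ and $I-zS=KS$, inequality (7) gives $\sum_i\ell_i\le8t\,\mathbf f^\top R\mathbf f+8\sigma^2\operatorname{tr}(GR)$. By (8) and (9), the expected excess risk is at most $4\kappa+24\nu\kappa^{-s}\le28\kappa$.

**Proposition 1(b).** For the fixed metric, the regularizer is $\lambda\sum_lg_l^\top K_lg_l$. The predictor is therefore ridge regression with kernel $\bar k$ and parameter $\tau=v\lambda$. Take $\tau=N\kappa$ with $\kappa=1/n+\min\{(v^{1-s}\nu)^{1/(1+s)},\nu^{1/2}\}$.

Apply (7) with $B=\bar K$ and $z=\tau\ge1$. Then $S_{ii}\ge1/(2\tau)$ and $\|S\mathbf f\|^2\le1/(4\tau)$, so $\sum_i\ell_i\le\tau+4\sigma^2\operatorname{tr}(\bar KS)$. The argument for (9), now with $\bar K\succeq K_l/v$, gives
$$\mathbb E\operatorname{tr}(\bar KS)\le\min\{3v^{1-s}\kappa^{-s},\ \kappa^{-1}\}.$$
The expected excess risk is thus at most $13\kappa$. ∎
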